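# Merging two networks attains the exact optimal risk gap under uniform label noise for every convex loss

Claude

*Autonomous unpublished manuscript*

**Keywords:** Loss function; Noisy label learning; Risk gap; Minimax optimality; Distantly supervised relation extraction

## Abstract

Models for distantly supervised relation extraction (DSRE) learn from labels that are wrong at an unknown rate. For bounded convex losses, Deng et al. (2021) bounded the resulting gap in clean risk by a quantity of first order in the noise rate. In this paper, we determine the best possible bound. Under uniform noise with a known upper limit on the rate, it equals an explicit Jensen gap of the Bayes risk, for every convex loss and every number of classes. It is attained to any accuracy, over any model class, by merging the outputs of two trained models, and no learner can guarantee less. It is at most one quarter of the earlier bound, and it is of smaller order for every bounded strictly convex loss. For cross entropy, where the earlier bound is infinite, it equals $\log(1+\eta(1-\eta)^{(1-\eta)/\eta})$ at rate $\eta$. We also find the optimal gap under class conditional and instance dependent noise without assuming zero clean risk, and we give a nearly optimal learner that knows nothing about the noise.

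## 1. Introduction

DSRE obtains training data for a deep neural network (DNN) by aligning text with a knowledge base (Yao et al., 2019). Many of the resulting labels are wrong, and the error rate is known only roughly. The damage can be measured by the *risk gap*: the clean risk of the model learned from noisy labels, minus the best clean risk in the model class.

Existing work controls this gap by three strategies. The first corrects the loss. It removes the gap, but needs the exact noise rates (Natarajan et al., 2013; Patrini et al., 2017). The second restricts the loss. Symmetric losses have no gap under uniform noise (Ghosh et al., 2017; Lemire Paquin et al., 2026), and suitable asymmetric losses have none when the class contains a perfect classifier (Zhou et al., 2021). However, a convex function of the given label's probability is symmetric only if it is affine, and Deng et al. (2021) argue that rare relations call for a curved loss.

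The third strategy keeps a curved loss and bounds the gap of its noisy risk minimizer. Zhang and Sabuncu (2018) did so for generalized cross entropy (GCE), Deng et al. (2021) for all bounded convex losses, and Wang et al. (2026) for variation-bounded losses. Under uniform noise, all these bounds are of first order in the noise rate. In general this order cannot be improved by a method that returns one model of the class (Proposition 1).

Leaving the class is known to help in other problems. Audibert (2007) combines two models to reduce estimation error. Blanc (2026) uses predictors outside the class to obtain optimal binary classification error under adversarial noise. Two networks are also often trained together to select reliable samples (Wei et al., 2020; Yu et al., 2019). We know of no earlier work that determines the optimal risk gap of a given convex loss over arbitrary model classes.

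We make three contributions.

1. Under uniform noise, we replace Theorem 1 of Deng et al. (2021) by the exact minimax gap, and we attain it with two models. The loss need not be bounded.
2. We find the exact minimax gap under class conditional and instance dependent noise, without the assumption of zero clean risk in their Theorem 2. We also give a learner that needs no information on the noise, retains both of their bounds, and is nearly optimal.
3. We evaluate the optimal gaps for the usual losses, with sharp dependence on the noise rate and the number of classes. We also show that one rare class yields a bound that is independent of the uniform noise rate.

Section 2 fixes the notation. Section 3 states the bounds and constructs the learner, and Section 4 evaluates the bounds. Section 5 discusses limitations. All proofs are in the appendices.

## 2. Preliminaries

This section describes the learning problem and recalls the bounds to be improved.

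### 2.1. Notations and definitions

**Relation extraction:** A sample $(\mathbf x,y)$ has a label in $\{0,\dots,K\}$, where $K\ge1$. Put $c=K+1$. Let $\Delta$ be the probability simplex on the labels, with vertices $e_k$ and uniform vector $u$.

The loss of an output $p\in\Delta$ on label $y$ is $l(p_y)$. Throughout, $l:[0,1]\to[0,\infty]$ is convex, nonincreasing, continuous and finite on $(0,1]$, with $l(1)=0<l(0)$. Write

$$\mathbf l(p)=(l(p_0),\dots,l(p_K)),\qquad S(p)=\langle u,\mathbf l(p)\rangle .$$

Let $\Delta_l$ be the set of outputs whose losses are all finite, and $\Delta_B$ the set whose losses are all at most $B$.

A model class $\mathcal F$ is any nonempty set of measurable maps into $\Delta_B$, for some finite $B$. For a bounded loss this is no restriction. For cross entropy it holds when the logits are bounded. Our gap bounds do not depend on $B$.

For a predictor $h$ and a noisy label $\tilde y$, define

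$$R(h)=\mathbb E\,l(h_y(\mathbf x)),\qquad \tilde R(h)=\mathbb E\,l(h_{\tilde y}(\mathbf x)),\qquad \operatorname{gap}(h)=R(h)-\inf_{f\in\mathcal F}R(f).$$

A *learner* is given $l$, $\mathcal F$ and the law of $(\mathbf x,\tilde y)$. It returns a possibly random predictor with values in $\Delta_l$.

**Uniform noise:** Given $(\mathbf x,y)$, the label moves to each other label with probability $\eta/K$. We call $\varepsilon=\eta c/K$ the *level* and assume $\varepsilon<1$. With the notation

$$P^t=(1-t)P+tu,$$

this noise turns the clean conditional label distribution $P$ into $P^\varepsilon$.

**Bounded noise:** The noise is bounded by $\eta<1$ if $\mathbb P[\tilde y\ne y\mid\mathbf x,y]\le\eta$. This covers class conditional and instance dependent noise. The clean and noisy conditional distributions $P$ and $W$ then satisfy $(1-\eta)P\le W$ coordinatewise.

### 2.2. The existing bounds

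Suppose $l(0)<\infty$, and put $b=Kl(0)-c\,l(1/c)$. By convexity and symmetry, $S$ is smallest at $u$ and largest at a vertex, so its range has length $b/c$.

Let $\hat f$ minimize $\tilde R$ over $\mathcal F$. Theorem 1 of Deng et al. (2021) states that, under uniform noise,

$$\operatorname{gap}(\hat f)\le\frac{\eta b}{K-\eta(K+1)}=\frac{\varepsilon b}{c(1-\varepsilon)}.\tag{1}$$

Their Theorem 2 treats class conditional noise in which class $y$ is mislabeled with probability $\eta_y$. If some model has zero clean risk, then

$$\operatorname{gap}(\hat f)\le\frac{l(0)\,\mathbb E[\eta_y]}{1-\max_y\eta_y}.\tag{2}$$

The uniform noise bound of Wang et al. (2026) is (1) with $\sup|l'|-\inf|l'|$ in place of $b$. For convex losses it is no smaller than (1).

## 3. The proposed learner

Section 3.1 gives the optimal bounds. Sections 3.2 and 3.3 construct the learner for uniform noise. Section 3.4 removes all knowledge of the noise, and Section 3.5 treats class imbalance.

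### 3.1. The optimal risk gap bound

For a nonnegative vector $W$, define the Bayes risk and the regret by

$$H(W)=\inf_{p\in\Delta_l}\langle W,\mathbf l(p)\rangle,\qquad D(W,p)=\langle W,\mathbf l(p)\rangle-H(W).$$

The function $H$ is concave and positively homogeneous. The quantity that replaces (1) is

$$\Gamma_u(\varepsilon)=\sup_{P\in\Delta,\ \lambda\in[0,1]}\Big\{H(P^{\lambda\varepsilon})-(1-\lambda)H(P)-\lambda H(P^\varepsilon)\Big\}.\tag{3}$$

It is nondecreasing in $\varepsilon$, because the chord of the concave function $t\mapsto H(P^t)$ over $[0,\varepsilon]$ can only fall as $\varepsilon$ grows. Such Jensen gaps are familiar from the duality between minimax regret and capacity (Grünwald & Dawid, 2004). The point of Theorem 1 is that two models suffice to attain this value over an arbitrary class.

**Theorem 1.** *Let $0<\bar\varepsilon<1$.*

*(a) Let $0<\delta\le B$. For every model class, every clean distribution and uniform noise of any unknown level $\varepsilon\le\bar\varepsilon$, Algorithm 1 returns a predictor $h(\mathbf x)=\Psi(f(\mathbf x),f'(\mathbf x))$, with $f,f'\in\mathcal F$ and $\Psi$ continuous, such that*

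$$\operatorname{gap}(h)\le\Gamma_u(\bar\varepsilon)+6\delta .$$

*(b) For every learner and every $\xi>0$, there are a class of two models, a clean distribution and a level $\varepsilon\in\{0,\bar\varepsilon\}$ for which the expected gap is at least $\Gamma_u(\bar\varepsilon)-\xi$.*

Appendix A proves Theorem 1. For bounded noise, the corresponding quantity is

$$\Gamma_b(\eta)=\sup_{W\in\Delta}\ \inf_{m\in\Delta_l}\ \sup_{P\in\Delta:\ (1-\eta)P\le W}D(P,m).\tag{4}$$

**Theorem 2.** *Let $l(0)<\infty$, $0<\eta<1$ and $\delta>0$.*

*(a) There is a learner whose gap is at most $\Gamma_b(\eta)+\delta$ for every model class, every clean distribution and every noise bounded by $\eta$. Its prediction is a function of the outputs of at most $2l(0)^2\log c/((1-\eta)^2\delta^2)$ models of the class.*

*(b) No learner guarantees an expected gap below $\Gamma_b(\eta)$, even if the noise is class conditional.*

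Appendix B proves Theorem 2. It uses the boosting argument of multicalibration and omniprediction (Gopalan et al., 2022; Hébert-Johnson et al., 2018). Blanc (2026) also connects that line of work with robustness.

The next statement, proved in Appendix C, explains why a second model is needed.

**Proposition 1.** *Consider uniform noise of level at most $\varepsilon\in(0,1)$ and any learner that returns a possibly random member of $\mathcal F$. Its worst-case expected gap is at least $\frac12\min\{l(1/c),\varepsilon b/(2c)\}$ if $l(0)<\infty$, and is infinite if $l(0)=\infty$.*

### 3.2. Construction of the merged model

For $0\le t<1$, the backward corrected risk (Natarajan et al., 2013; Patrini et al., 2017) is

$$R^t(h)=\mathbb E\,S(h(\mathbf x))+\frac{\tilde R(h)-\mathbb E\,S(h(\mathbf x))}{1-t}.\tag{5}$$

It depends only on noisy data. We have $R^0=\tilde R$, and $R^\varepsilon=R$ at the true level.

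We train one model on $R^0$ and another on $R^t$. Given their outputs $p,p'\in\Delta_B$ and a weight $\lambda\in[0,1]$, put

$$\Phi(m)=\max_k\Big\{\lambda\big\langle (e_k)^t,\mathbf l(m)-\mathbf l(p)\big\rangle+(1-\lambda)\big(l(m_k)-l(p'_k)\big)\Big\}.\tag{6}$$

The merged output solves a convex program in $c$ variables:

$$\Psi_{t,\lambda}(p,p')=\arg\min_{m\in\Delta_l}\big\{\Phi(m)+\delta\|m\|_2^2\big\}.\tag{7}$$

The quadratic term only serves to make the solution unique. For $t=0$, this is the max-min pooling found in Vovk (1998) and Neyman and Roughgarden (2021). For $t>0$, each model is compared with $m$ under the noise level for which it was trained.

**Lemma 1.** *Let $t\le\bar\varepsilon$, $0<\delta\le B$ and $B'=3B/(1-\bar\varepsilon)$. Then $m=\Psi_{t,\lambda}(p,p')$ is well defined, lies in $\Delta_{B'}$, and is continuous in $(\lambda,p,p')$. For every $P\in\Delta$,*

$$\lambda\langle P^t,\mathbf l(m)-\mathbf l(p)\rangle+(1-\lambda)\langle P,\mathbf l(m)-\mathbf l(p')\rangle\le\Gamma_u(\bar\varepsilon)+\delta.\tag{8}$$

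Its proof opens Appendix A.

### 3.3. Implementation detail

Put $\tau=\delta(1-\bar\varepsilon)^3/(6B)$, and let $\mathcal T$ be the set of multiples of $\tau$ in $[0,\bar\varepsilon]$. Choose a finite set $\Lambda\subset[0,1]$ such that every $\lambda\in[0,1]$ has a $\lambda'\in\Lambda$ with

$$\|\mathbf l(\Psi_{t,\lambda}(p,p'))-\mathbf l(\Psi_{t,\lambda'}(p,p'))\|_\infty\le(1-\bar\varepsilon)\delta/2\tag{9}$$

for all $t\in\mathcal T$ and $p,p'\in\Delta_B$. Such a set exists by Lemma 1 and uniform continuity. Neither grid depends on the data.

**Algorithm 1** Construction of the merged model

1. Train $f^{(0)}\in\mathcal F$ with $R^0(f^{(0)})\le\inf_{\mathcal F}R^0+\delta$.
2. To test a level $t\in\mathcal T$:
   - Train $f^{(t)}\in\mathcal F$ with $R^t(f^{(t)})\le\inf_{\mathcal F}R^t+\delta$.
   - For each $\lambda\in\Lambda$, form $h_{t,\lambda}=\Psi_{t,\lambda}(f^{(0)},f^{(t)})$.
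   - Estimate $R^0(h_{t,\lambda})-R^0(f^{(0)})$ and $R^t(h_{t,\lambda})-R^t(f^{(t)})$ to within $\delta$.
   - Accept $t$ if, for some $\lambda$, both estimates are at most $\Gamma_u(\bar\varepsilon)+3\delta$.
3. By bisection, find an accepted level $\hat t$ such that $\hat t+\tau$ is rejected or exceeds $\bar\varepsilon$. Return the predictor that made $\hat t$ accepted.

The level $0$ is always accepted, so the algorithm trains at most $1+\lceil\log_2|\mathcal T|\rceil$ models. It keeps two of them.

Finite samples suffice. Empirical risk minimization performs the training steps whenever the risks (5) converge uniformly on $\mathcal F$. By Hoeffding's inequality, all the estimates are accurate with probability $1-\xi$ on a held-out noisy sample of size

$$O\big(B^2(1-\bar\varepsilon)^{-4}\delta^{-2}\log(4|\mathcal T||\Lambda|/\xi)\big).$$

### 3.4. Learning without a limit on the noise rate

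The bounds (1) and (2) need no knowledge of the noise. We can keep this feature at a small cost. The tool is the following form of the standard dilation inequality for second differences.

**Lemma 2.** *Let $0<\varepsilon<1$. Take either $N=u$ and $G=\Gamma_u(\varepsilon)$, or any $N\in\Delta$ and $G=\Gamma_b(\varepsilon)$. For $P\in\Delta$, $m\in\Delta_l$ and $s>0$,*

$$D(P,m)\le2(1+s)\left\lceil\frac{2s(1-\varepsilon)}{\varepsilon}\right\rceil^2G+2D(P+sN,m).$$

**Theorem 3.** *For every $\delta>0$, there is a learner that uses no information on the noise and returns a function $h$ of the outputs of at most $l(1/c)/\delta$ models, such that*

$$\operatorname{gap}(h)\le\frac{8\Gamma_u(\varepsilon)+2\delta}{1-\varepsilon}\qquad\text{and}\qquad\operatorname{gap}(h)\le\frac{8\Gamma_b(\eta)+2\delta}{1-\eta}$$

*under uniform noise of level $\varepsilon$ and under noise bounded by $\eta$, respectively. Under the hypotheses of (1) and (2), the same $h$ satisfies those bounds up to the additive terms $\delta/(1-\varepsilon)$ and $\delta/(1-\max_y\eta_y)$.*

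Both statements are proved in Appendix D, the second by the same kind of boosting as Theorem 2. For the 0–1 loss with the Bayes classifier as benchmark, the near optimality of ignoring label noise was shown by Zhu et al. (2024).

### 3.5. The class imbalance problem

Uniform noise gives every label a frequency of at least $\varepsilon/c$. A rare relation therefore nearly reveals the noise level, an idea related to maximal denoising (Blanchard et al., 2016). Appendix E derives the following consequence.

**Corollary 1.** *Suppose that some class is known to have clean probability at most $\rho\in(0,1/c)$. For every $\delta>0$, there is a learner whose gap is at most $\Gamma_u(c\rho)+\delta$ under uniform noise of every level $\varepsilon<1$.*

## 4. Evaluation of the bounds

This section compares the optimal gaps with (1) and (2). The comparison is analytic, and we report no experiments.

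### 4.1. General losses and cross entropy

**Proposition 2.** *(a) If $l(0)<\infty$, then*

$$\Gamma_u(\varepsilon)\le\frac{\varepsilon b}{c(1+\sqrt{1-\varepsilon})^2},\qquad \Gamma_b(\eta)\le\frac{\eta\,l(0)}{1-\eta}.$$

*(b) If $l$ is also strictly convex, then $\Gamma_u(\varepsilon)=o(\varepsilon)$ as $\varepsilon\to0$.*

*(c) For $l(p)=-\log p$ and $\eta=\varepsilon K/c>0$,*

$$\Gamma_u(\varepsilon)=\log\big(1+\eta(1-\eta)^{(1-\eta)/\eta}\big).$$

Appendix F contains the proof. Since $(1+\sqrt{1-\varepsilon})^2\ge4(1-\varepsilon)$, the first bound is at most one quarter of (1). It also stays finite as $\varepsilon\to1$. The second bound equals (2) when all $\eta_y=\eta$, but it does not need zero clean risk.

For cross entropy, the optimal gap at rate $\eta$ does not depend on $K$ and is asymptotic to $\eta/e$. Corollary 1 then gives a gap of at most $K\rho+\delta$ at every noise level.

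### 4.2. Sharp rates for robust losses

Let $0<q\le1$. We say that $l$ has *order $q$* if it is twice continuously differentiable on $(0,1]$ and there are $0<\alpha\le\beta$ such that:

- $\alpha p^{q-1}\le-l'(p)\le\beta p^{q-1}$ on $(0,1]$;
- if $q<1$, then $l''(p)\ge\alpha p^{q-2}$ on $(0,3/4]$;
- if $q=1$, then $\alpha\le l''(p)\le\beta$ on $(0,1]$.

**Proposition 3.** *Let $l$ have order $q$, and put $r=1/(1-\min\{q,1/2\})$. For all $K\ge1$, $0<\varepsilon<1$ and $0<\eta\le1/2$,*

$$\Gamma_u(\varepsilon)\asymp K^{-q}\varepsilon^r,\qquad \Gamma_b(\eta)\asymp\eta\,\min\{1,\eta K^q\}^{r-1},$$

*with constants that depend only on $q,\alpha,\beta$.*

Appendix G proves this. It also checks that the losses $\sum_{n=0}^Ma_np^{n/M}$ constructed by Deng et al. (2021) have order $1/M$. Table 1 lists the resulting rates.

**Table 1.** Order of the risk gap under uniform noise.

| Loss | Bound (1) | Optimal gap |
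|---|---|---|
| GCE $(1-p^q)/q$, $q\le1/2$ | $K^{-q}\varepsilon/(1-\varepsilon)$ | $K^{-q}\varepsilon^{1/(1-q)}$ |
| GCE, $1/2\le q<1$ | $K^{-q}\varepsilon/(1-\varepsilon)$ | $K^{-q}\varepsilon^2$ |
| $\log\frac{1+a}{p+a}$, $a>0$ (Wang et al., 2026) | $K^{-1}\varepsilon/(1-\varepsilon)$ | $K^{-1}\varepsilon^2$ |
| A fixed loss of Deng et al. (2021) | $K^{-1/M}\varepsilon/(1-\varepsilon)$ | $K^{-1/M}\varepsilon^{M/(M-1)}$ |

In the last row, the gain in the exponent is small when $M$ is large. By Theorem 1(b), no learner can gain more with that loss.

## 5. Conclusion and discussion

We determined the smallest risk gap that can be guaranteed under uniform noise of unknown rate, for every convex loss. Two merged models attain it, whereas one model misses it by an unbounded factor at small noise rates when the loss is strictly convex. For bounded losses, we also determined the optimal gap under class conditional and instance dependent noise.

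Like (1) and (2), our results concern the risk of the training loss and assume global optimization over the model class. They make no claim about F1 scores or gradient descent. Theorems 2 and 3 are stated for population risks, and we do not know how few models suffice in them.

## Appendix A

**Proof of Lemma 1.** The left side of (8) is affine in $P$, so its maximum over $\Delta$ is $\Phi(m)$. Since $\lambda P^t+(1-\lambda)P=P^{\lambda t}$, that left side equals

$$\langle P^{\lambda t},\mathbf l(m)\rangle-\lambda\langle P^t,\mathbf l(p)\rangle-(1-\lambda)\langle P,\mathbf l(p')\rangle .$$

This is continuous and convex in $m\in\Delta_l$, and affine in $P$ on the compact set $\Delta$. The minimax theorem (Sion, 1958) lets us exchange the infimum and the maximum:

$$\inf_m\Phi(m)=\sup_P\big\{H(P^{\lambda t})-\lambda\langle P^t,\mathbf l(p)\rangle-(1-\lambda)\langle P,\mathbf l(p')\rangle\big\}\le\Gamma_u(t)\le\Gamma_u(\bar\varepsilon).$$

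As $\Delta_B$ is nonempty, $0\le H\le B$ on $\Delta$, and hence $\Gamma_u(\bar\varepsilon)\le B$. The infimum in (7) is thus at most $2B$.

On the other hand, $\Phi(m)\ge(1-\bar\varepsilon)\max_kl(m_k)-B$. Outside $\Delta_{B'}$, the objective in (7) therefore exceeds $2B+\delta/c$. So we may minimize over the compact convex set $\Delta_{B'}$.

On that set, the objective is jointly continuous and strictly convex in $m$. Its minimizer is unique and depends continuously on $(\lambda,p,p')$. Since $\|m\|_2\le1$, the minimizer satisfies $\Phi(m)\le\inf\Phi+\delta$, which gives (8). □

**Proof of Theorem 1.** (a) Write $\Gamma=\Gamma_u(\bar\varepsilon)$, and let $W(\mathbf x)$ be the noisy conditional label distribution.

*Step 1: every $t\in\mathcal T$ with $t\le\varepsilon$ is accepted.* Put $Q=(W-tu)/(1-t)$. Since $W\ge\varepsilon u\ge tu$, we have $Q(\mathbf x)\in\Delta$ and $Q^t=W$. By (5),

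$$R^t(h)=\mathbb E\langle Q(\mathbf x),\mathbf l(h(\mathbf x))\rangle .$$

For $\lambda\in[0,1]$, define

$$d_0(\lambda)=R^0(h_{t,\lambda})-R^0(f^{(0)}),\qquad d_1(\lambda)=R^t(h_{t,\lambda})-R^t(f^{(t)}).$$

Apply (8) with $P=Q(\mathbf x)$ and take expectations. This yields

$$\lambda d_0(\lambda)+(1-\lambda)d_1(\lambda)\le\Gamma+\delta .$$

Both functions are continuous, by Lemma 1 and bounded convergence. The closed sets $\{d_0\le\Gamma+\delta\}$ and $\{d_1\le\Gamma+\delta\}$ cover $[0,1]$, and they contain $1$ and $0$ respectively. As $[0,1]$ is connected, they have a common point $\lambda$.

Replace $\lambda$ by the grid point $\lambda'$ from (9). Each of $d_0,d_1$ changes by at most $\frac{1+t}{1-t}\cdot\frac{(1-\bar\varepsilon)\delta}{2}\le\delta$. Both estimates are then at most $\Gamma+3\delta$, so $t$ is accepted. It follows that $\hat t+\tau>\varepsilon$.

*Step 2: the two endpoints control all levels between them.* For the returned predictor $h$, let

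$$G(t)=\sup_{f\in\mathcal F}\{R^t(h)-R^t(f)\}.$$

Acceptance, the estimation error and the training error together give $G(0),G(\hat t)\le\Gamma+5\delta$. By (5), $G$ is a supremum of affine functions of $1/(1-t)$, so it is convex in that variable. Hence $G\le\Gamma+5\delta$ on $[0,\hat t]$.

All losses of $h$ and of the models lie in $[0,B']$. By (5), $G$ is Lipschitz on $[0,\bar\varepsilon]$ with constant $2B'/(1-\bar\varepsilon)^2=\delta/\tau$. Since $\varepsilon<\hat t+\tau$,

$$\operatorname{gap}(h)=G(\varepsilon)\le\Gamma+6\delta .$$

(b) Choose $P$ and $\lambda$ within $\xi/2$ of the supremum in (3). Take a single input, and two models with regret at most $\xi/2$ for $P$ and for $P^{\bar\varepsilon}$, respectively.

In the first problem, the clean distribution is $P$ and the level is $\bar\varepsilon$. In the second, the clean distribution is $P^{\bar\varepsilon}$ and the level is $0$. The noisy distributions agree, so the learner's output $m$ has the same law in both. The average of the two expected gaps, with weights $1-\lambda$ and $\lambda$, is at least

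$$\mathbb E\langle P^{\lambda\bar\varepsilon},\mathbf l(m)\rangle-(1-\lambda)H(P)-\lambda H(P^{\bar\varepsilon})-\xi/2\ \ge\ \Gamma-\xi .$$

One of the two gaps is therefore this large. □

## Appendix B

**Proof of Theorem 2.** (a) Write $\Gamma=\Gamma_b(\eta)$. The innermost supremum in (4) is upper semicontinuous in $W$ and continuous in $m\in\Delta$. By the measurable maximum theorem (Aliprantis & Border, 2006, Theorem 18.19), it has a minimizer $m=\pi(W)$ that is Borel in $W$.

Given $W,p\in\Delta$, put $z=\mathbf l(\pi(W))-\mathbf l(p)$. Linear programming duality gives the formula of Rockafellar and Uryasev (2000):

$$\max_{P\in\Delta:\,(1-\eta)P\le W}\langle P,z\rangle=\min_{v\in\mathbb R}\Big\{v+\frac{\sum_kW_k(z_k-v)_+}{1-\eta}\Big\}.$$

The left side is at most $\Gamma$, because $\langle P,z\rangle\le D(P,\pi(W))$. The minimum is attained at a coordinate of $z$. Let $v$ be the first such coordinate, and define

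$$a_k(W,p)=v+\frac{(z_k-v)_+}{1-\eta}.$$

Then $\langle W,a\rangle\le\Gamma$, and the coordinates of $a$ lie in an interval of length $L=2l(0)/(1-\eta)$. Moreover, for any $P,W'\in\Delta$ with $(1-\eta)P\le W'$,

$$\langle P,z\rangle\le v+\sum_kP_k(z_k-v)_+\le\langle W',a\rangle.\tag{10}$$

The learner maintains a function $\hat W$, initially equal to $u$. While some $f\in\mathcal F$ satisfies

$$\mathbb E\,a_{\tilde y}(\hat W(\mathbf x),f(\mathbf x))>\Gamma+\delta,$$

it replaces $\hat W_k$ by $\hat W_ke^{\gamma a_k}/Z$. Here $\gamma=4\delta/L^2$, and $Z=Z(\mathbf x)$ is the normalizing constant.

Hoeffding's lemma gives $\log Z\le\gamma\Gamma+\gamma^2L^2/8$. Each update thus lowers $\mathbb E[-\log\hat W_{\tilde y}(\mathbf x)]$ by at least $\gamma\delta-\gamma^2L^2/8=2\delta^2/L^2$. This expectation starts at $\log c$ and is nonnegative. So there are at most $L^2\log c/(2\delta^2)$ updates, and each uses one model.

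The learner returns $h=\pi(\hat W)$. Apply (10) with the true clean and noisy conditional distributions as $P$ and $W'$. For every $f\in\mathcal F$,

$$R(h)-R(f)\le\mathbb E\,a_{\tilde y}(\hat W(\mathbf x),f(\mathbf x))\le\Gamma+\delta .$$

(b) Take a single input, let $\mathcal F$ contain all outputs, and fix $W\in\Delta$. If $(1-\eta)P\le W$, then $N=(W-(1-\eta)P)/\eta$ lies in $\Delta$. Replace the label, with probability $\eta$, by an independent draw from $N$. This is class conditional noise bounded by $\eta$, and it turns $P$ into $W$.

The learner's output therefore has the same law for all such $P$. Let $m$ be its mean. By convexity, the expected gap under $P$ is at least $D(P,m)$. Taking suprema over $P$ and $W$ gives the lower bound (4). □

## Appendix C

**Proof of Proposition 1.** Take a single input and two models $p,p'$, and put $z=\mathbf l(p)-\mathbf l(p')$. Suppose that $\langle P,z\rangle\ge\gamma$ and $\langle P^\varepsilon,z\rangle\le-\gamma$. In the two indistinguishable problems from the proof of Theorem 1(b), choosing $p$ costs at least $\gamma$ in the first, and choosing $p'$ costs at least $\gamma$ in the second. One expected gap is thus at least $\gamma/2$.

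If $l(0)<\infty$, take $p=u$, $p'=e_0$ and $\gamma=\min\{l(1/c),\varepsilon b/(2c)\}$. Since $\langle P,z\rangle=l(1/c)-(1-P_0)l(0)$, we can choose $P$ with $\langle P,z\rangle=\gamma$. Then

$$\langle P^\varepsilon,z\rangle=(1-\varepsilon)\gamma-\varepsilon b/c\le-\gamma .$$

If $l(0)=\infty$, let $\gamma>0$ be arbitrary. Take $P=e_0$ and $p\in\Delta_l$ with $l(p_0)\ge\gamma+l(1/2)$. Every $p'\in\Delta_l$ with $p'_0\ge1/2$ satisfies the first inequality. The second holds once $p'_1$ is small enough. □

## Appendix D

**Proof of Lemma 2.** Put $n=\lceil2s(1-\varepsilon)/\varepsilon\rceil$ and $\sigma=s/n$. Define

$$g_i=H(P+i\sigma N),\qquad U_i=\frac{P+i\sigma N}{1+i\sigma}.$$

For $i\ge1$, we have $U_{i+1}=(1-t)U_{i-1}+tN$, where

$$t=\frac{2\sigma}{1+(i+1)\sigma}\le\frac{2\sigma}{1+2\sigma}\le\varepsilon .$$

Also $U_i=(1-\lambda)U_{i-1}+\lambda U_{i+1}$ with $\lambda=(1+(i+1)\sigma)/(2+2i\sigma)$. By homogeneity,

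$$2g_i-g_{i-1}-g_{i+1}=2(1+i\sigma)\big[H(U_i)-(1-\lambda)H(U_{i-1})-\lambda H(U_{i+1})\big].$$

If $N=u$, the bracket is at most $\Gamma_u(t)\le\Gamma_u(\varepsilon)$. For general $N$, the bracket equals

$$\inf_{m'}\{(1-\lambda)D(U_{i-1},m')+\lambda D(U_{i+1},m')\}.$$

This is at most $\Gamma_b(\varepsilon)$, as one sees by taking $W=U_{i+1}$ in (4).

Sum over $1\le i\le2n-1$ with weights $\min\{i,2n-i\}$. The weights total $n^2$ and are symmetric about $n$, so

$$2g_n-g_0-g_{2n}\le2(1+s)n^2G .$$

The lemma follows from $D\ge0$ and the identity

$$D(P,m)+D(P+2sN,m)=2D(P+sN,m)+2g_n-g_0-g_{2n}.\qquad\square$$

**Proof of Theorem 3.** Start with $h\equiv u$. While there are $f\in\mathcal F$ and a Borel map $\phi:\Delta^2\to\Delta_l$ with $\tilde R(\phi(h,f))<\tilde R(h)-\delta$, replace $h$ by $\phi(h,f)$. The noisy risk starts at $l(1/c)$, so this takes at most $l(1/c)/\delta$ steps.

Fix the final $h$ and any $f\in\mathcal F$. Let $P$ and $W$ be the conditional distributions of $y$ and $\tilde y$ given $(h(\mathbf x),f(\mathbf x))$. Choosing nearly optimal outputs from a countable dense subset of $\Delta_l$ shows that $\inf_\phi\tilde R(\phi(h,f))=\mathbb E H(W)$. Hence

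$$\mathbb E\,D(W,h)\le\delta,\qquad R(h)-R(f)\le\mathbb E\,D(P,h).$$

Without noise, this already proves the claim. Under uniform noise, $W=(1-\varepsilon)P+\varepsilon N$ with $N=u$. Under bounded noise, the same holds with $\varepsilon$ replaced by $\eta$ and some $N\in\Delta$. Lemma 2 with $s=\varepsilon/(1-\varepsilon)$ gives

$$D(P,h)\le\frac{8G+2D(W,h)}{1-\varepsilon}.$$

Taking expectations proves the two displayed bounds.

Finally, the choice $\phi(p,p')=p'$ shows that $\tilde R(h)\le\tilde R(f)+\delta$. Under uniform noise, $\tilde R=(1-\varepsilon)R+\varepsilon\,\mathbb ES$, which yields (1) with the stated additive term. Under class conditional noise with $R(f)=0$,

$$(1-\max_y\eta_y)R(h)\le\tilde R(h)\le\tilde R(f)+\delta\le l(0)\mathbb E[\eta_y]+\delta,$$

which yields (2) with the stated additive term. □

## Appendix E

**Proof of Corollary 1.** Let $\rho_*\le\rho$ be the smallest clean class probability. The learner can compute

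$$a=1-c\min_k\mathbb P[\tilde y=k]=(1-\varepsilon)(1-c\rho_*).$$

Define $t_0$ by $1-t_0=\min\{1,a/(1-c\rho)\}$. Then

$$1-\varepsilon\le1-t_0\le\frac{1-\varepsilon}{1-c\rho}.$$

Thus $\varepsilon'=1-(1-\varepsilon)/(1-t_0)$ lies in $[0,c\rho]$, and $(P^\varepsilon-t_0u)/(1-t_0)=P^{\varepsilon'}$ for every $P$.

So $R^{t_0}$ is the noisy risk of the same clean problem at level $\varepsilon'$. By (5), its correction at level $t$ is the observable risk $R^{t'}$, where $1-t'=(1-t_0)(1-t)$. Apply Theorem 1(a) to these risks, with $\bar\varepsilon=c\rho$ and accuracy $\min\{B,\delta/6\}$. □

## Appendix F

**Proof of Proposition 2.** Suppose first that $l(0)<\infty$. Let $W=(1-\varepsilon)P+\varepsilon N$ with $N\in\Delta$, and let $p$ and $\tilde p$ be outputs of zero regret for $P$ and $W$. Expanding the regrets gives

$$(1-\varepsilon)D(P,\tilde p)+D(W,p)=V,\qquad V:=\varepsilon\langle N,\mathbf l(p)-\mathbf l(\tilde p)\rangle.\tag{11}$$

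For $N=u$, let $J$ be the expression in braces in (3). It equals $\inf_m\{(1-\lambda)D(P,m)+\lambda D(W,m)\}$. The choices $m=\tilde p$ and $m=p$ give

$$J\le(1-\lambda)D(P,\tilde p),\qquad J\le\lambda D(W,p)\le V.\tag{12}$$

(a) We may assume $0<\lambda<1$. By (11), (12) and the Cauchy–Schwarz inequality,

$$\frac{\varepsilon b}{c}\ge V\ge J\Big(\frac{1-\varepsilon}{1-\lambda}+\frac1\lambda\Big)\ge J(1+\sqrt{1-\varepsilon})^2 .$$

For $\Gamma_b$, choose $m=\tilde p$ in (4), and use (11) with $\varepsilon=\eta$ and $V\le\eta\,l(0)$.

(b) A strictly convex nonincreasing loss is strictly decreasing. An optimal output therefore vanishes outside the support of $P$, and it is unique by strict convexity. It is then a continuous function of $P$ on the compact set $\Delta$. Since $\|P-P^\varepsilon\|_1\le2\varepsilon$, we get $S(p)-S(\tilde p)\to0$ uniformly in $P$. Thus $J\le V=o(\varepsilon)$.

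(c) Here $H$ is the Shannon entropy, and

$$J=(1-\lambda)\mathrm{KL}(P\|P^{\lambda\varepsilon})+\lambda\,\mathrm{KL}(P^\varepsilon\|P^{\lambda\varepsilon}).$$

This is convex in $P$, so it is largest at a vertex. There $J=h_2(\lambda\eta)-\lambda h_2(\eta)$, where $h_2$ is the binary entropy.

What remains is the classical capacity calculation for the Z-channel. The concave function $x\mapsto h_2(x)-xh_2(\eta)/\eta$ vanishes at $0$ and $\eta$, so its maximum over $[0,1]$ lies between them. That maximum is $\log(1+e^{-h_2(\eta)/\eta})$, which is the stated value. □

## Appendix G

**Proof of Proposition 3.** Write $w=-l'$, extended to $0$ by its limit, and put $\kappa=\min\{q,1/2\}$. Implied constants depend only on $q,\alpha,\beta$.

*Upper bounds.* We use the notation of (11). The optimality conditions for $\tilde p$ give a number $\nu$ such that $W_k\le\nu/w(\tilde p_k)$, with equality when $\tilde p_k>0$. Here $1/\infty=0$. Since $\sum_k1/w(\tilde p_k)\le c^q/\alpha$, we have $\nu\ge\alpha c^{-q}$. Moreover,

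$$D(W,p)=\sum_kT_k,\qquad T_k=W_k\big(l(p_k)-l(\tilde p_k)\big)+\nu(p_k-\tilde p_k)\ge0 .$$

Put $d(x,y)=(l(x)-l(y))/w(y)+x-y$. Then $T_k\ge\nu\,d(p_k,\tilde p_k)$ whenever $w(\tilde p_k)<\infty$. Otherwise $T_k=\nu p_k$.

We claim that some $\chi\ge0$ satisfies

$$D(W,p)\gtrsim c^{-q}\chi,\qquad \|\mathbf l(p)-\mathbf l(\tilde p)\|_\infty\lesssim\chi^\kappa,\qquad |S(p)-S(\tilde p)|\lesssim c^{-q}\chi^\kappa.\tag{13}$$

For $q=1$, take $\chi=\|p-\tilde p\|_2^2$. The first inequality follows from $d(x,y)\ge\alpha(x-y)^2/(2\beta)$, and the second from $w\le\beta$. The third follows from

$$c\,|S(p)-S(\tilde p)|=\Big|\sum_k\int_{\tilde p_k}^{p_k}(l'(t)-l'(0))\,dt\Big|\le\beta\sum_k(p_k+\tilde p_k)|p_k-\tilde p_k|\le2\beta\chi^{1/2}.$$

For $q<1$, put $\sigma_k=p_k+\tilde p_k$, $\chi_k=(p_k-\tilde p_k)^2/\sigma_k$ and $\chi=\sum_k\chi_k$, with $0/0=0$. Let $0<y\le1/2$. For $x\le3y/2$, Taylor's formula gives

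$$d(x,y)\ge\frac{2\alpha}{9\beta}\,\frac{(x-y)^2}{y}.$$

For $x>3y/2$, convexity in $x$ then gives $d(x,y)\ge\alpha(x-y)/(9\beta)$. Hence $T_k\gtrsim\nu\chi_k$ whenever $\tilde p_k\le1/2$.

At most one index $j$ has $\tilde p_j>1/2$. Since $\sum_k(p_k-\tilde p_k)=0$, the Cauchy–Schwarz inequality gives

$$\chi_j\le\frac{2-\sigma_j}{\sigma_j}\sum_{k\ne j}\chi_k\le3\sum_{k\ne j}\chi_k .$$

This proves the first inequality of (13). Next, because $\chi_k\le\sigma_k$,

$$|l(p_k)-l(\tilde p_k)|\lesssim|p_k^q-\tilde p_k^q|\lesssim\sigma_k^q(\chi_k/\sigma_k)^{1/2}\le\sigma_k^{q-\kappa}\chi_k^\kappa .$$

This gives the second inequality. Hölder's inequality bounds the sum over $k$ of the last expression by $2^{q-\kappa}\chi^\kappa c^{1-q}$, which gives the third.

Let $A=1$ when $N=u$, and $A=c^q$ for general $N$. By (11) and (13),

$$c^{-q}\chi\lesssim V\lesssim c^{-q}\varepsilon A\chi^\kappa .$$

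So $\chi\lesssim(\varepsilon A)^r$ and $V\lesssim c^{-q}(\varepsilon A)^r$. The upper bound on $\Gamma_u$ now follows from (12). The upper bound on $\Gamma_b$ follows from $D(P,\tilde p)\le V/(1-\eta)$, together with $V\le\eta\,l(0)\le\eta\beta/q$.

*Lower bounds.* If $m$ has zero regret for $P+sN$, Lemma 2 gives

$$G\ge\frac{D(P,m)}{2(1+s)\lceil2s/\varepsilon\rceil^2}.\tag{14}$$

By convexity, we may choose $m$ constant on labels of equal weight. Put $\omega=\beta/\alpha$.

*Uniform noise, $q<1$.* Let $P$ be uniform on $n=\lceil c/2\rceil$ labels, and let $s\le1$. Let $x$ be the total mass of $m$ on the other labels. Then

$$D(P,m)\ge l((1-x)/n)-l(1/n)\ge\alpha n^{-q}x.\tag{15}$$

If $x\le1/2$, the optimality conditions give

$$\frac sc\,w\Big(\frac{x}{c-n}\Big)\le\frac3c\,w\Big(\frac1{2n}\Big).$$

Since $n\le2(c-n)$, it follows in either case that $x\gtrsim s^{1/(1-q)}$. The choices $s=\varepsilon/2$ and $s=1$ in (14) yield $\Gamma_u(\varepsilon)\gtrsim K^{-q}\varepsilon^{1/(1-q)}$ and $\Gamma_u(\varepsilon)\gtrsim K^{-q}\varepsilon^2$.

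*Uniform noise, $q=1$.* Take $P=(cu+\omega e_0)/(c+\omega)$ and $s=2\omega^2$, and write $m=(x,y,\dots,y)$. In $P+su$, the weight of label $0$ is at most $1+\omega/s$ times that of any other label.

If $x>y$, the optimality conditions give

$$\alpha(x-y)\le w(y)-w(x)\le\beta\omega/s=\alpha/2 .$$

As $y\le1-x$, we have $x\le3/4$ in every case. Comparison with the output $e_0$ gives

$$D(P,m)\ge(1-x)(\alpha P_0-\beta P_1)\ge\frac{\alpha}{4(c+\omega)}.$$

By (14), $\Gamma_u(\varepsilon)\gtrsim\varepsilon^2/K$.

*Bounded noise.* Use (14) with $\varepsilon=\eta$ and $N=e_0$. Let $P$ be uniform on the labels $1,\dots,n$, where $n=\min\{K,\lfloor\eta^{-1/q}\rfloor\}$. Put $x=m_0$. Then (15) holds, and if $x\le1/2$, the optimality conditions give $s\,w(x)\le2\beta n^{-q}$.

For $s=3\omega n^{-q}$, that inequality is impossible, so $x>1/2$. Since $\eta n^q\le1$, this yields $\Gamma_b(\eta)\gtrsim n^{-q}(\eta n^q)^2$. For $q<1$ and $s=\eta/2$, we instead get $x\gtrsim(\eta n^q)^{1/(1-q)}$. Together, these give

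$$\Gamma_b(\eta)\gtrsim\eta(\eta n^q)^{r-1}.$$

It remains to note that $\eta n^q\ge\frac12\min\{1,\eta K^q\}$. □

*The losses of Deng et al. (2021).* Their constraints include $a_n<0$ for $1\le n\le d$ and $a_n>0$ for $d<n\le M$, with $d<M$. They also require $l''\ge0$ and $(pl'(p))'\le0$.

Put $q=1/M$. The functions $-p^{1-q}l'(p)$ and $p^{2-q}l''(p)$ extend continuously to $[0,1]$ and are positive at $0$. The first is positive throughout, because $-pl'(p)$ is nondecreasing.

For the second, every term of $p^{2-d/M}l''(p)$ is nonincreasing. A zero of $l''$ in $(0,1)$ would therefore make this nonzero analytic function vanish on an interval. So the second function is positive on $[0,3/4]$, and $l$ has order $1/M$.
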